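# On the Calibration Cost of Conformal Prediction Sets in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coverage of a split conformal predictor does not depend on the dimension $m$ of the label, so calibration sets are usually sized without regard to it. We show that the expected volume of the prediction sets behaves differently. For log-concave residuals and the ideal non-conformity function, we quantify the factor by which calibrating on $n$ points inflates the expected volume, uniformly over distributions and dimensions. Laplace residuals are the exact worst case at every $m$ and $n$. At 90% coverage their factor is $\exp(1.46\,m/n)$ to leading order, and no predictor that is valid for i.i.d. data improves this exponent. Norm losses need order $m^2$ calibration points in the worst case. Whitening the residuals lowers this to $m^{1+o(1)}\min\{p^p,m\}$ for the $l_p$ loss. For $p=2$, the linear bound is equivalent to the thin-shell theorem of convex geometry.

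## 1 INTRODUCTION

Suppose that a grid operator forecasts tomorrow's load at a thousand substations. It wants one region that contains the whole load vector nine times out of ten. It already has a good model, and plans to calibrate it by split conformal prediction.

The operator's first question is: *how many calibration points are needed for reliable coverage?* For continuous scores, the law of the coverage is the same in every problem, and about a thousand points is the usual advice (Vovk, 2012; Angelopoulos and Bates, 2023).

Its second question is: *how many are needed before further points stop shrinking the regions?* Dhillon et al. (2024) give an exact formula for the expected set size, but leave the effect of the number of calibration points unresolved. In their experiments with scalar labels, that effect is small. In an appendix, they also compute the multiplicative factor of the $l_p$ loss for labels in $\mathbb R^m$, which is proportional to $r^{m/p-1}$. This factor magnifies errors in the threshold more and more as $m$ grows. On the other hand, scores may concentrate in high dimensions, which makes the threshold more accurate.

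We determine the balance between these two effects for log-concave residuals. Although calibration estimates a single number, the amount of data it needs grows with the dimension (cf. Table 1).

Our contributions are the following:

- We quantify the cost of calibration for the ideal non-conformity function, and prove a matching lower bound for all valid predictors (cf. Section 4).
- We identify the worst residual distribution exactly, at every sample size and dimension (cf. Section 4.1).
- We find the worst-case calibration requirement of norm losses, before and after whitening (cf. Section 5).

**Table 1: Calibration points needed for the expected size to be within a factor $1+\epsilon$ of its limit.** All residuals are log-concave. The constant $\kappa_\alpha$ is defined in Theorem 4.

| Non-conformity function | Residual | Calibration points |
|---|---|---|
| Ideal | Given, with varentropy $V$ | $\asymp 1+V$ |
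| Ideal | Worst case | $\sim\kappa_\alpha m/\log(1+\epsilon)$ |
| Any norm | Worst case | $\asymp m^2$ |
| $l_p$, with $p$ fixed and finite | Worst whitened case | $\asymp_p m$ |
| $l_p$, any $p\in[1,\infty]$ | Worst whitened case | $m^{1+o(1)}\min\{p^p,m\}$ |

## 2 BACKGROUND

Let $(X_i,Y_i)\in\mathcal X\times\mathbb R^m$, for $i=1,\dots,n+1$, be i.i.d. The first $n$ points are calibration data and the last is the test datum. A model $M$ and a non-conformity function $R$ are fixed in advance. We call $\xi=Y-M(X)$ the residual, and write $|\cdot|$ for volume.

Fix a significance level $\alpha\in(0,1)$, write $\bar\alpha=1-\alpha$, and take $n\ge1/\alpha$. Set $j=\lceil\bar\alpha(n+1)\rceil$ and $j'=n+1-j$. The split conformal set (Papadopoulos et al., 2002) is $\{y:R(X_{n+1},y)\le\tau\}$, where $\tau$ is the $j$'th smallest calibration score. It is *valid*: for every data distribution, it contains $Y_{n+1}$ with probability at least $\bar\alpha$.

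Let $q$ be the quantile function of $R(X,Y)$, and define the *size curve*
$$g(u)=\mathbb E\,|\{y:R(X,y)\le q(u)\}|.$$
This is the multiplicative factor of Dhillon et al. (2024) integrated up to $q(u)$. The threshold $\tau$ has the law of $q(U)$, where $U\sim\mathrm{Beta}(j,j')$. Their formula for the expected size can therefore be written as
$$S_n=\mathbb E\,g(U).\tag{1}$$

With the population threshold, the size would be $S_\infty=g(\bar\alpha)$. We study the *calibration cost*
$$\rho_n=S_n/S_\infty .$$
For a problem or a class of problems, $N(\epsilon)$ is the least $N$ such that $\rho_n\le1+\epsilon$ throughout the class for all $n\ge N$.

We assume that $\xi$ has a log-concave density $f$. This includes Gaussian and Laplace densities and uniform densities on convex bodies, and it allows dependent coordinates. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\alpha$, and also on $\epsilon$ in statements about $N(\epsilon)$. They never depend on $m$, $n$, $p$ or $f$, and they may change between occurrences.

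## 3 RELATED WORK

Early work on set sizes proved convergence to an oracle (Lei et al., 2013; Izbicki et al., 2022). After the formula of Dhillon et al. (2024), finite-sample bounds on the excess length were obtained by Le Bars and Humbert (2025) and Yao et al. (2025), with calibration terms of order $n^{-1/2}$. Das et al. (2026) expand the expected length to order $1/n$. These three works treat scalar labels and assume regularity of the distribution. Our expansion has a remainder that is uniform in the dimension, and it remains accurate when the cost is far from one.

For vector labels, Braun et al. (2025) and Gao et al. (2025) study how to learn sets of small volume. The cost that we describe persists when the best shape is already known.

Koning and van Meer (2025) and Tibshirani et al. (2026) use Neyman–Pearson theory to prove that conformal prediction is optimal among predictors valid under exchangeability. Predictors that are only valid for i.i.d. data can do strictly better (Vovk, 2025). Our lower bound holds for this larger class, and it evaluates the optimum.

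We borrow several ideas. The link between set volume and varentropy goes back to Strassen (1962). For log-concave densities, the concentration of $\log f(\xi)$ is due to Bobkov and Madiman (2011), and exponential-type densities are extremal for it (Fradelizi et al., 2016). Changing measure by Hölder's inequality is a standard converse technique (Arimoto, 1973). Section 5 uses the dilation inequality of Lovász and Simonovits (1993) and Guédon (1999). It also uses the Kannan–Lovász–Simonovits (KLS) inequality, proved recently by Bizeul et al. (2026) and by Song and Zhang.

## 4 THEORETICAL QUANTIFICATION

We start with the most favorable setting. The residual is independent of $X$, and we use the *ideal* non-conformity function
$$R(x,y)=-\log f(y-M(x)).$$
If $f$ attains its maximum on a set of positive volume, we break ties there by $\|y-M(x)\|_2$. Then $g(u)$ is the least volume of a set of $f$-probability $u$. In particular $S_\infty=|K|$, where $K$ is a highest-density set of probability $\bar\alpha$.

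The cost is governed by the *sensitivity*
$$a=\frac{g'(\bar\alpha)}{g(\bar\alpha)}=\frac1{|K|\,f_K},$$
where $f_K$ is the density threshold that defines $K$. It is the relative increase in volume per unit of extra coverage. We show that $g$ lies between two power laws determined by $a$, and both can be integrated exactly in Equation (1). This gives the following result (with the proof in Appendix A.2).

**Theorem 1 (Cost of calibration).** *For every log-concave residual and the ideal non-conformity function,*
$$\bar\alpha^{-a\bar\alpha}\prod_{i=j}^n\frac{i}{i+a\bar\alpha}\;\le\;\rho_n\;\le\;\alpha^{a\alpha}\prod_{i=j'}^n\frac{i}{i-a\alpha},\tag{2}$$
*where the upper bound requires $a\alpha<j'$. For $n\ge Ca$,*
$$\log\rho_n=\frac{\alpha\bar\alpha\,a^2}{2n}+O\!\left(\frac an+\frac{a^3}{n^2}\right).\tag{3}$$

The relative error in Equation (3) is $O(1/a+a/n)$. The expansion therefore covers the range $a\ll n\ll a^2$, in which the cost diverges.

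One might hope that a different calibration rule avoids this cost. Let $\rho_n^{\rm opt}$ be the infimum of the expected size divided by $|K|$, taken over all valid predictors that use $n$ labeled points. These predictors may be randomized, may output sets of any shape, and may be designed for the true $M$ and $f$. They pay the same cost (with the proof in Appendix A.3).

**Theorem 2 (Cost for every valid predictor).** *For $n\ge Ca$, Equation (3) also holds with $\rho_n^{\rm opt}$ in place of $\rho_n$.*

Since a predictor can discard data, $\rho_n^{\rm opt}$ is non-increasing in $n$. A lower bound at one sample size thus applies to all smaller ones.

### 4.1 Insights

**Residual Distribution.** The sensitivity is comparable to a familiar quantity. Let $V=\mathrm{Var}(\log f(\xi))$ be the varentropy of the residual. The following is proved in Appendix A.4.

**Corollary 3 (Calibration requirement of a given residual).** *Every log-concave density satisfies*
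$$\sqrt{1+V}\le a\le\frac{5\sqrt{1+V}}{\min\{\alpha,\bar\alpha\}}.$$
*Hence $N(\epsilon)\asymp1+V$, both for $\rho_n$ and for $\rho_n^{\rm opt}$.*

**Dimension.** A uniform residual on a convex body has $V=0$, and is cheap to calibrate in any dimension. The other extreme can be identified exactly (with the proof in Appendix A.5). We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Theorem 4 (Worst residual).** *Let $G$ be the $j$'th smallest of $n$ independent $\mathrm{Gamma}(m,1)$ variables, and let $\gamma$ be the $\bar\alpha$-quantile of $\mathrm{Gamma}(m,1)$. For every log-concave residual in $\mathbb R^m$, the ideal non-conformity function satisfies*
$$\rho_n\le\mathbb E\,(G/\gamma)^m,\tag{4}$$
*with equality for $f(\xi)\propto e^{-\|\xi\|_1}$. Over this class, as $m\to\infty$,*
$$N(\epsilon)\sim\frac{\kappa_\alpha\,m}{\log(1+\epsilon)},\qquad\kappa_\alpha=\frac{\alpha\bar\alpha}{2\varphi(\Phi^{-1}(\bar\alpha))^2},$$
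*both for $\rho_n$ and for $\rho_n^{\rm opt}$.*

For $f(\xi)\propto e^{-\|\xi\|_p^p}$, the ideal function is the $l_p$ loss. The proof shows that, for fixed $p$, its cost is $\exp\{(1+o(1))\kappa_\alpha m/(pn)\}$ when $m\to\infty$ and $n/\sqrt m\to\infty$. We have $\kappa_{0.1}\approx1.46$. At 90% coverage, keeping the excess volume below 10% asymptotically takes about $7.7m$ points for Gaussian residuals and $15.3m$ for Laplace residuals.

### 4.2 Conditional Expectation

The distribution of the residual may also vary with the feature. Suppose that $Y$ given $X=x$ has a log-concave density $f_x$. Consider the highest-predictive-density score of Izbicki et al. (2022),
$$R(x,y)=\mathbb P\{f_x(Y)\ge f_x(y)\mid X=x\},$$
with ties broken as before. This score is uniform given any $x$. The set at $x$ thus has volume $g_x(U)$, where $g_x$ is the ideal size curve of $f_x$. Applying Theorems 1 and 4 to $f_x$, and then integrating over $x$, proves the following.

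**Corollary 5 (Cost conditioned on the test feature).** *In this setting, Equations (2)–(4) hold for the expected size conditioned on $X_{n+1}=x$, with $a$ computed from $f_x$. Equation (4) also holds for the marginal expected size whenever $S_\infty<\infty$.*

## 5 PRACTICAL NON-CONFORMITY FUNCTIONS

In practice $f$ is unknown, and one often takes $R(x,y)=\|y-M(x)\|$ for some norm. Powers of the norm give the same sets. Here $g(u)\propto q(u)^m$, and the residual need not be independent of $X$.

### 5.1 Raw Residuals

Write $L=\log(1/\alpha)$ and $x_+=\max\{x,0\}$, and define
$$W_{m,n}=\mathbb E\left[1+\frac2L\Big(\log\frac{\alpha}{1-U}\Big)_+\right]^m .$$
This is the largest cost over all norms and residuals, up to an additive error that does not depend on $m$ (with the proof in Appendix A.6).

**Theorem 6 (Cost of norm losses).**

1. *For every norm and every log-concave residual, $\rho_n\le W_{m,n}$.*
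2. *For the $l_\infty$ norm, there is a log-concave residual with $V=1$ and $S_\infty=|K|$ such that $\rho_n\ge W_{m,n}-1/(4\bar\alpha\sqrt n)$.*
3. *If $n\to\infty$ and $m/\sqrt n\to t<\infty$, then $W_{m,n}\to\frac12+e^{\lambda^2/2}\Phi(\lambda)$, where $\lambda=\frac{2t}{L}\sqrt{\bar\alpha/\alpha}$.*
4. *For every norm, $N(\epsilon)\asymp m^2$ over the class of log-concave residuals. The constants do not depend on the norm.*

Part 2 shows a limitation of asymptotic optimality. In that example, the $l_\infty$ loss and the ideal function converge to the same oracle set. The first needs order $m^2$ calibration points to get close to its size, whereas the second needs a number that does not grow with $m$.

### 5.2 Whitened Residuals

Now suppose that the residual has mean zero and identity covariance. For $p=2$, the $l_p$ loss of such a residual is the Mahalanobis score. Whitening saves a factor of $m$ when $p$ is small, and saves nothing when $p$ is large (with the proof in Appendix A.7).

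**Theorem 7 (Cost of $l_p$ losses after whitening).** *Let $p\in[1,\infty]$ and $h=\min\{p,m^{1/p}\}$. Over whitened log-concave residuals, the $l_p$ loss satisfies*
$$c^h\,m\min\{p^p,m\}\;\le\;N(\epsilon)\;\le\;C^h\,m\min\{p^p,m\}.$$
*In particular, $N(\epsilon)$ has order $m$ for fixed finite $p$, and order $m^2$ for $p\ge\log m$.*

Since $h^h\le m$, the factors $c^h$ and $C^h$ are $m^{o(1)}$ uniformly in $p$. For example, $p=\beta\log m/\log\log m$ with $\beta>0$ gives $N(\epsilon)=m^{1+\min\{\beta,1\}+o(1)}$.

This upper bound is the only place where we use the KLS inequality, and some deep input is unavoidable. For $p=2$, the bound $N(\epsilon)\le Cm$ is equivalent to the thin-shell theorem of Klartag and Lehec (2025). That theorem states that $\mathrm{Var}(\|\xi\|_2^2)\le Cm$ for all whitened log-concave $\xi$ (cf. Appendix A.7).

## 6 CONCLUSIONS

We have determined how much calibration data the expected set size requires under log-concave residuals. With the ideal non-conformity function, the requirement is set by the varentropy and no valid predictor can reduce its order (cf. Section 4). With norm losses, the worst case ranges from linear to quadratic in the dimension (cf. Section 5).

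Our results concern volume at a fixed significance level. The $m$'th root of the volume is a much more forgiving criterion. We also treat the model and the whitening map as given, so the cost of learning them is additional.

For the grid operator of Section 1, a thousand calibration points give reliable coverage. With a thousand Gaussian outputs and a perfect model, however, the leading term of Equation (3) still doubles the expected volume.

## A PROOFS

### A.1 Auxiliary Lemmas

Throughout, let
$$A=\log\frac{\alpha}{1-U},\qquad B=\log\frac U{\bar\alpha}.$$
Note that $\mathbb EU=j/(n+1)\ge\bar\alpha$. By the central limit theorem for uniform order statistics, $\sqrt nA$ and $\sqrt nB$ converge in law to $\mathcal N(0,\bar\alpha/\alpha)$ and $\mathcal N(0,\alpha/\bar\alpha)$ respectively.

**Lemma 8 (Beta moments).** *For $n\ge C$ and $0\le\theta\le cn$,*
$$\log\mathbb Ee^{\theta A}=\frac{\bar\alpha\theta^2}{2\alpha n}+O\Big(\frac\theta n+\frac{\theta^3}{n^2}\Big),\qquad
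\log\mathbb Ee^{\theta B}=\frac{\alpha\theta^2}{2\bar\alpha n}+O\Big(\frac\theta n+\frac{\theta^3}{n^2}\Big).$$
*For $n\ge C$ and $1\le\theta\le\sqrt n$, we also have $\mathbb Ee^{\theta A_+}\le1+C\theta/\sqrt n$.*

*Proof.* The Beta integral gives
$$\mathbb Ee^{\theta A}=\alpha^\theta\prod_{i=j'}^n\frac i{i-\theta}\quad(\theta<j'),\qquad\mathbb Ee^{\theta B}=\bar\alpha^{-\theta}\prod_{i=j}^n\frac i{i+\theta}.\tag{5}$$
Take logarithms and expand each term to second order in $\theta/i$. Since $j'=\alpha n+O(1)$, the sums of $i^{-1}$, $i^{-2}$ and $i^{-3}$ over $j'\le i\le n$ are respectively
$$\log(1/\alpha)+O(n^{-1}),\qquad\frac{\bar\alpha}{\alpha n}+O(n^{-2}),\qquad O(n^{-2}).$$
The sums over $j\le i\le n$ are the same with $\alpha$ and $\bar\alpha$ exchanged. This proves both expansions.

Jensen's inequality and $\mathbb E(1-U)\le\alpha$ give $\mathbb Ee^{\theta A}\ge1$. Hence, for $1\le\theta\le\sqrt n$,
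$$(\mathbb Ee^{\theta A_+}-1)^2\le\mathbb E(e^{\theta A}-1)^2\le\mathbb Ee^{2\theta A}-1\le C\theta^2/n.\qquad\square$$

**Lemma 9 (Ideal size curve).** *For the ideal non-conformity function, $a\bar\alpha\ge1$, and for all $u\in(0,1)$,*
$$\Big(\frac u{\bar\alpha}\Big)^{a\bar\alpha}\le\frac{g(u)}{g(\bar\alpha)}\le\Big(\frac\alpha{1-u}\Big)^{a\alpha}.\tag{6}$$

*Proof.* For $v>0$, let $\psi(v)=\inf\{t:|\{f\ge e^{-t}\}|\ge v^m\}\in(-\infty,\infty]$. This function is non-decreasing. It is convex by the log-concavity of $f$ and the Brunn–Minkowski inequality.

The map $w\mapsto e^{-\psi(w^{1/m})}$ is the decreasing rearrangement of $f$. Therefore $v=g(u)^{1/m}$ satisfies
$$u=\int_0^vms^{m-1}e^{-\psi(s)}ds,\qquad1-u=\int_v^\infty ms^{m-1}e^{-\psi(s)}ds.\tag{7}$$
For $u\in(0,1)$, this $v$ is interior to the domain of $\psi$, where $\psi$ is locally Lipschitz. So $g'(u)=e^{\psi(v)}$, and $g$ is convex with $g(0+)=0$. This gives $a\bar\alpha\ge1$.

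Write $a(u)=g'(u)/g(u)$, so that $1/a(u)=v^me^{-\psi(v)}$. Its derivative in $u$ is $1-v\psi'(v)/m$ almost everywhere, which is non-increasing. Thus $1/a(u)$ is positive and concave on $(0,1)$.

It follows that $u\,a(u)$ is non-decreasing and $(1-u)a(u)$ is non-increasing. For $u\ge\bar\alpha$ we get
$$\frac{a\bar\alpha}u\le a(u)\le\frac{a\alpha}{1-u},$$
and both inequalities reverse for $u\le\bar\alpha$. Integrating from $\bar\alpha$ to $u$ proves Equation (6). $\square$

**Lemma 10 (Quantiles of a norm).** *Let $q$ be the quantile function of $\|\xi\|$, for any norm and any log-concave residual.*

1. *$q(u)$ is a convex function of $\log u$.*
2. *$q(U)/q(\bar\alpha)\le1+2A_+/L$.*
3. *If $q(\bar\alpha/2)\le(1-\delta)q(\bar\alpha)$ for some $\delta\in(0,1)$, then $N(\epsilon)\ge cm^2\delta^2$.*

*Proof.* Let $P$ be the law of $\xi$. The distribution function of $\|\xi\|$ is continuous, and it is log-concave by the Prékopa–Leindler inequality. This gives part 1.

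The dilation inequality (Lovász and Simonovits, 1993; Guédon, 1999) states that
$$1-P(tD)\le(1-P(D))^{(t+1)/2}$$
for log-concave $P$, origin-symmetric convex $D$, and $t\ge1$. For $u\ge\bar\alpha$, apply it to the ball of radius $q(\bar\alpha)$ with $t=q(u)/q(\bar\alpha)$. We obtain $1-u\le\alpha^{(t+1)/2}$, which rearranges to part 2. For $u<\bar\alpha$, part 2 is immediate.

For part 3, convexity gives $q(U)\ge q(\bar\alpha)(1+\delta B)$ whenever $B\ge0$. By the central limit theorem, there are constants $c_1,n_1$ such that, for $n\ge n_1$,
$$\rho_n\ge\mathbb P\{B\ge n^{-1/2}\}\,(1+\delta/\sqrt n)^m\ge c_1e^{m\delta/(2\sqrt n)}.$$
For a small constant $c_2$, this exceeds $1+\epsilon$ whenever $n_1\le n\le c_2m^2\delta^2$. If there is no such $n$, then $m^2\delta^2\le C$ and the claim follows from $N(\epsilon)\ge1$. $\square$

### A.2 Proof for Theorem 1

By Equations (1) and (6),
$$\mathbb Ee^{a\bar\alpha B}\le\rho_n\le\mathbb Ee^{a\alpha A}.$$
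Equation (5) turns this into Equation (2). By Lemma 8, the logarithms of both bounds have the expansion in Equation (3). $\square$

### A.3 Proof for Theorem 2

Since $\rho_n^{\rm opt}\le\rho_n$, only the lower bound is needed. Fix a valid predictor, and let $D$ be its prediction set translated by $-M(X_{n+1})$. The set $D$ is independent of the test residual.

Let $P$ be the law of $\xi$, and put $w=|D|/|K|$, $s=\mathbb E_Pw$ and $b=a\bar\alpha\ge1$. We may assume $s<\infty$. By the first inequality in Equation (6), every measurable set $D'$ satisfies
$$P(D')\le\bar\alpha\,(|D'|/|K|)^{1/b}.\tag{8}$$
Validity under $P$ and Jensen's inequality now give $s\ge1$. If $b<2$, then $a^2/n=O(a/n)$ and we are done. So assume $b\ge2$.

*An alternative distribution.* Let $\eta=a/n$, which we may assume is at most $1/2$. Define a residual law $Q$ with density $(1-\alpha\eta)f$ on $K$ and $(1+\bar\alpha\eta)f$ elsewhere. We leave the law of the features unchanged. Then
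$$Q(D)=(1-\alpha\eta)P(D)+\eta\,\big(P(D\cup K)-\bar\alpha\big).$$
Validity requires $\mathbb E_QQ(D)\ge\bar\alpha$. Applying Equation (8) to $D$ and to $D\cup K$, we obtain
$$1+\eta\le(1-\alpha\eta)\,\mathbb E_Qw^{1/b}+\eta\,\mathbb E_Q(1+w)^{1/b}.\tag{9}$$

*Change of measure.* Let $b'=b/(b-1)\in(1,2]$. Apply Hölder's inequality to the likelihood ratio of the $n$ calibration residuals, and use $1+s\le2s$. This gives
$$\mathbb E_Qw^{1/b}\le(e^\Delta s)^{1/b},\qquad\mathbb E_Q(1+w)^{1/b}\le(2e^\Delta s)^{1/b},$$
where
$$\Delta=n(b-1)\log\big[\bar\alpha(1-\alpha\eta)^{b'}+\alpha(1+\bar\alpha\eta)^{b'}\big].$$
Uniformly over $b'\in(1,2]$ and $|x|\le1/2$,
$$(1+x)^{b'}=1+b'x+\tfrac12b'(b'-1)x^2(1+O(|x|)).$$
Since $(b-1)(b'-1)=1$ and $b'=1+O(1/a)$,
$$\Delta\le\tfrac12nb'\alpha\bar\alpha\eta^2(1+O(\eta))=\frac{\alpha\bar\alpha a^2}{2n}+O\Big(\frac an+\frac{a^3}{n^2}\Big).$$

*Conclusion.* Substitute the Hölder bounds into Equation (9), and use $2^{1/b}\le1+1/b$. Then
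$$\Delta+\log s\ge b\log\frac{1+\eta}{1+\bar\alpha\eta+\eta/b}\ge\alpha b\eta-\eta-\frac{b\eta^2}2=\frac{\alpha\bar\alpha a^2}n-\frac an-\frac{\bar\alpha a^3}{2n^2}.$$
Subtracting the bound on $\Delta$ completes the proof. $\square$

### A.4 Proof for Corollary 3

Let $T=-\log f(\xi)+E$, where $E$ is an independent standard exponential variable. Its variance is $\sigma^2=1+V$. Its density is
$$k(t)=e^{-t}\,|\{f\ge e^{-t}\}|,$$
which is log-concave by the Brunn–Minkowski inequality. Let $F$ be its distribution function.

We use two facts about log-concave densities on the line. First, $1/(\sqrt{12}\,\sigma)\le\sup k\le1/\sigma$ (Bobkov and Chistyakov, 2015). Second, $k\circ F^{-1}$ is concave (Bobkov, 1996), which implies $k\ge\min\{F,1-F\}\sup k$.

Let $t_0=-\log f_K$. Then $1/a=f_K|K|\le k(t_0)\le1/\sigma$, which is the lower bound on $a$.

If $f_K=\sup f$, then $a=1/\bar\alpha$ and the upper bound is immediate. Otherwise, $K=\{f\ge f_K\}$ up to a null set, so $k(t_0)=1/a$ and $F(t_0)=\int_K(f-f_K)=\bar\alpha-1/a$. Hence
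$$\frac1a\ge\frac{\min\{\alpha,\bar\alpha\}-1/a}{\sqrt{12}\,\sigma},$$
and so $a\min\{\alpha,\bar\alpha\}\le1+\sqrt{12}\,\sigma\le5\sigma$.

By Theorems 1 and 2, both costs are at most $1+\epsilon$ for $n\ge Ca^2$. When $a\ge C$, both exceed $1+\epsilon$ at $n=\lfloor ca^2\rfloor$. Thus $N(\epsilon)\asymp a^2\asymp1+V$. $\square$

### A.5 Proof for Theorem 4

We use the notation from the proof of Lemma 9. A star marks the quantities for $f_*\propto e^{-\|\xi\|_1}$, for which $\psi_*$ is affine.

*Comparing derivatives.* Fix $u\in(0,1)$. Let $v=g(u)^{1/m}$ and $\lambda=v\psi'(v)\ge0$, using the right derivative. Convexity gives $\psi(vx)\ge\psi(v)+\lambda(x-1)$. Inserting this into Equation (7) yields
$$u\,a(u)\le J_0(\lambda):=\int_0^1mx^{m-1}e^{\lambda(1-x)}dx,$$
$$(1-u)\,a(u)\le J_1(\lambda):=\int_1^\infty mx^{m-1}e^{\lambda(1-x)}dx.$$
For $f_*$, both are equalities, with some $\lambda_*>0$.

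The functions $J_0(\lambda)$ and $\lambda J_0(\lambda)$ are increasing. The functions $J_1(\lambda)$ and $\lambda J_1(\lambda)=m\int_0^\infty(1+y/\lambda)^{m-1}e^{-y}dy$ are non-increasing. Use the first inequality if $\lambda\le\lambda_*$, and the second otherwise. In both cases,
$$a(u)\le a_*(u),\qquad\lambda\,a(u)\le\lambda_*a_*(u).$$
Since $(\log g')'(u)=\lambda a(u)/m$ almost everywhere, we conclude that $0\le(\log g')'\le(\log g_*')'$.

*Comparing costs.* Let $\chi(u)=g'(u)/g'(\bar\alpha)$. By the last inequality, $1\le\chi\le\chi_*$ to the right of $\bar\alpha$, and $\chi_*\le\chi\le1$ to its left. Hence, for every $u$,
$$0\le\int_{\bar\alpha}^u(\chi-1)\le\int_{\bar\alpha}^u(\chi_*-1).$$
Equation (1) can be written as
$$\rho_n=1+a\Big(\mathbb EU-\bar\alpha+\mathbb E\int_{\bar\alpha}^U(\chi-1)\Big).$$
As $\mathbb EU\ge\bar\alpha$ and $a\le a_*$, the cost is largest for $f_*$. Under $f_*$, we have $\|\xi\|_1\sim\mathrm{Gamma}(m,1)$, and the volume is proportional to the $m$'th power of the $l_1$ radius. This proves Equation (4).

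*Asymptotics.* For $f\propto e^{-\|\xi\|_p^p}$, the score $\|\xi\|_p^p$ is $\mathrm{Gamma}(\nu,1)$ with $\nu=m/p$, and $g\propto q^\nu$. Thus $a=\nu/(r\,p_R(r))$, where $r=q(\bar\alpha)$ and $p_R$ is the Gamma density.

Let $z=\Phi^{-1}(\bar\alpha)$. As $\nu\to\infty$, the central limit theorem gives $r=\nu+z\sqrt\nu+o(\sqrt\nu)$, and Stirling's formula gives $p_R(r)\sim\varphi(z)/\sqrt\nu$. So $a\sim\sqrt\nu/\varphi(z)$.

By Theorems 1 and 2, the logarithms of both costs are $(1+o(1))\kappa_\alpha\nu/n$ whenever $n/\sqrt\nu\to\infty$. Taking $p=1$ and using Equation (4) gives the asymptotics of $N(\epsilon)$. $\square$

### A.6 Proof for Theorem 6

*Part 1* follows from Equation (1) and Lemma 10(2).

*Part 2.* Take independent coordinates, with $\mathbb P\{\xi_1>r\}=\alpha^{(r+1)/2}$ for $r\ge-1$, and with $\xi_2,\dots,\xi_m$ uniform on $[-1,1]$. This density is log-concave and has $V=1$. The cube $[-1,1]^m$ is a highest-density set of probability $\bar\alpha$. Hence $q(\bar\alpha)=1$ and $S_\infty=|K|$.

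For $r\ge1$, we have $\mathbb P\{\|\xi\|_\infty>r\}=\alpha^{(r+1)/2}$. So Lemma 10(2) is an equality when $U\ge\bar\alpha$. For $0\le r\le1$, the convexity of $\sinh$ on $[0,\infty)$ gives
$$\mathbb P\{\|\xi\|_\infty\le r\}=2\sqrt\alpha\,\sinh(Lr/2)\,r^{m-1}\le\bar\alpha r^m.$$
So $q(u)^m\ge u/\bar\alpha$ for $u\le\bar\alpha$. Using $\mathbb EU\ge\bar\alpha$ and $\mathrm{Var}\,U\le1/(4n)$,
$$W_{m,n}-\rho_n\le\frac{\mathbb E(\bar\alpha-U)_+}{\bar\alpha}\le\frac{\mathbb E|U-\mathbb EU|}{2\bar\alpha}\le\frac1{4\bar\alpha\sqrt n}.$$

*Part 3.* The variable $(1+2A_+/L)^m$ converges in law to $e^{\lambda Z_+}$, where $Z$ is standard normal. It is at most $1+e^{2mA/L}$, whose second moment is bounded for large $n$ by Lemma 8. The means therefore converge to $\mathbb Ee^{\lambda Z_+}=\frac12+e^{\lambda^2/2}\Phi(\lambda)$.

*Part 4.* Apply Lemma 8 with $\theta=\max\{1,2m/L\}$. For $n\ge Cm^2$, it gives
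$$\rho_n\le\mathbb Ee^{\theta A_+}\le1+Cm/\sqrt n.\tag{10}$$

For the lower bound, take $\xi=\zeta y_0+\omega Z$. Here $\|y_0\|=1$, $\zeta$ is uniform on $[0,1]$, and $Z$ is an independent standard Gaussian vector. This residual has a log-concave density, and $q(u)\to u$ as $\omega\downarrow0$. For small $\omega$, Lemma 10(3) applies with $\delta=1/4$. $\square$

### A.7 Proof for Theorem 7

**Upper Bound.** If $p^p\ge m$, the bound follows from Theorem 6. Assume otherwise, so that $h=p<\infty$. Let $T=\|\xi\|_p^p$ and $\sigma^2=\mathrm{Var}(T)/(\mathbb ET)^2$. We first bound $\sigma$, and then bound $N(\epsilon)$ in terms of $\sigma$.

The KLS inequality (Bizeul et al., 2026) states that
$$\mathrm{Var}\,H(\xi)\le C\,\mathbb E\|\nabla H(\xi)\|_2^2$$
for every whitened log-concave $\xi$ and every locally Lipschitz $H$, with a universal constant. Hence $\mathrm{Var}\,T\le Cp^2\sum_i\mathbb E|\xi_i|^{2p-2}$.

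Each coordinate is log-concave. By Borell's lemma (Brazitikos et al., 2014, Section 2.4),
$$(\mathbb E|\xi_i|^r)^{1/r}\le C\frac rs(\mathbb E|\xi_i|^s)^{1/s}\qquad\text{for }r\ge s\ge1.$$
Put $\mu_i=\mathbb E|\xi_i|^p$. Since $\mathbb E\xi_i^2=1$, we have $c^p\le\mu_i\le(Cp)^p$ and
$$\mathbb E|\xi_i|^{2p-2}\le1+\mathbb E|\xi_i|^{2p}\le2\,\mathbb E|\xi_i|^{2p}\le C^p\mu_i^2\le(Cp)^p\mu_i.$$
Consequently,
$$\sigma^2\le\frac{(Cp)^p}{\sum_i\mu_i}\le\frac{(Cp)^p}m.$$

It remains to show that $N(\epsilon)\le C(m+m^2\sigma^2)$. If $\sigma>\sqrt{\bar\alpha}/2$, this follows from Equation (10). Otherwise, let $q$ be the quantile function of $\|\xi\|_p$, and let $u_1=1-\alpha/e$. Chebyshev's inequality gives
$$\frac{q(u_1)}{q(\bar\alpha)}\le\frac{q(u_1)^p}{q(\bar\alpha)^p}\le\frac{1+\sigma\sqrt{e/\alpha}}{1-\sigma/\sqrt{\bar\alpha}}\le1+C\sigma.$$

The event $0\le A\le1$ is the event $\bar\alpha\le U\le u_1$. On it, Lemma 10(1) gives $q(U)/q(\bar\alpha)\le1+C\sigma B$. Moreover, $\bar\alpha B\le U-\bar\alpha\le\alpha A$. On the event $A>1$, we use Lemma 10(2) instead. Together these give
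$$\rho_n\le\mathbb Ee^{Cm\sigma A_+}+\mathbb E\big[e^{2mA/L}\,\mathbf 1\{A>1\}\big].$$

For $n\ge C(1+m^2\sigma^2)$, Lemma 8 bounds the first term by $1+C(1+m\sigma)/\sqrt n$.

For the second term, take $\theta=c_3n$. By Lemma 8, we can choose the constant $c_3$ so small that $\log\mathbb Ee^{\theta A}\le\theta/4$ for $n\ge C$. When $n\ge Cm$, we have $2m/L\le\theta/2$. The second term is then at most $e^{-\theta/2}\,\mathbb Ee^{\theta A}\le e^{-c_3n/4}$. This proves the upper bound.

**Lower Bound.** Let $\Lambda=\min\{p^p,m\}$, which equals $h^p$ when $p<\infty$. Set
$$k=\min\Big\{m,\Big\lceil\frac{16\,e^{\sqrt6h}\,m}{\bar\alpha\Lambda}\Big\rceil\Big\}.$$
Take $\xi=(\xi^{(1)},\xi^{(2)})$ with independent coordinates. The $k$ coordinates of $\xi^{(1)}$ are centered Laplace variables of variance one. The $m-k$ coordinates of $\xi^{(2)}$ are uniform on $[-\sqrt3,\sqrt3]$. This residual is whitened and log-concave.

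We claim that the event $\mathcal E=\{\|\xi^{(1)}\|_p\ge\|\xi^{(2)}\|_p\}$ has probability at least $1-\bar\alpha/4$. This is clear if $k=m$. Otherwise, count the coordinates of $\xi^{(1)}$ whose absolute value is at least $\sqrt3h$. The count is binomial, with mean
$$ke^{-\sqrt6h}\ge\frac{16m}{\bar\alpha\Lambda}\ge\frac{16}{\bar\alpha}.$$
By Chebyshev's inequality, the count is at least half its mean with probability at least $1-\bar\alpha/4$. It is then at least $m/\Lambda$, so $\|\xi^{(1)}\|_p\ge\sqrt3\,m^{1/p}\ge\|\xi^{(2)}\|_p$. This includes $p=\infty$, and proves the claim.

Now let $\delta=\bar\alpha/(2\sqrt k)$ and $\xi'=((1+\delta)\xi^{(1)},\xi^{(2)})$. The Kullback–Leibler divergence of the law of $\xi'$ from that of $\xi$ is $k(\delta-\log(1+\delta))\le k\delta^2/2$. By Pinsker's inequality, their total variation distance is at most $\bar\alpha/4$.

On $\mathcal E$, we have $\|\xi'\|_p\ge(1+\delta/2)\|\xi\|_p$. For finite $p$, this follows from $\frac12(1+(1+\delta)^p)\ge(1+\delta/2)^p$, and for $p=\infty$ it is immediate. Therefore
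$$\bar\alpha\le\mathbb P\{\|\xi'\|_p\le q(\bar\alpha)\}+\frac{\bar\alpha}4\le\mathbb P\Big\{\|\xi\|_p\le\frac{q(\bar\alpha)}{1+\delta/2}\Big\}+\frac{\bar\alpha}2.$$
It follows that $q(\bar\alpha/2)\le(1-\delta/4)q(\bar\alpha)$. Lemma 10(3) then gives
$$N(\epsilon)\ge cm^2/k\ge c\,e^{-\sqrt6h}\,m\Lambda.$$
Since $h\ge1$, this is the stated lower bound. $\square$

**Equivalence with the Thin-Shell Theorem.** For $p=2$, the proof of the upper bound uses the KLS inequality only through $\sigma^2\le C/m$, which is the thin-shell theorem.

Conversely, suppose that $N(\epsilon)\le Cm$ holds for $p=2$ in all dimensions, for a single pair $(\alpha,\epsilon)$. Let $\zeta\in\mathbb R^k$ be whitened and log-concave, and put $s^2=\mathrm{Var}(\|\zeta\|_2^2)/k$. Form $\xi\in\mathbb R^m$ from $m/k$ independent copies of $\zeta$.

As $m\to\infty$, the variable $\|\xi\|_2-\sqrt m$ converges in law to $\mathcal N(0,s^2/4)$. For large $m$, Lemma 10(3) thus applies with $\delta=cs/\sqrt m$, and gives $N(\epsilon)\ge cs^2m$. Hence $s^2\le C$, which is the thin-shell theorem. $\square$
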